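\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Superposition Principle for Dynamic Networks: Separating Structural Mechanisms and the Optimality of Predictive Synthesis}
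\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Predictive synthesis forecasts a network by fitting one agent to each structural mechanism, such as communities, geometry or hubs, and pooling the agents on the logit scale. All the agents explain the same edges, so separate fitting should lose information. We prove that to leading order it loses none, even at bounded degree, where no latent state can be estimated consistently. For independent mechanisms that add on the logit scale, the joint posterior factorizes across mechanisms, up to $o(n)$ in relative entropy, if and only if the mechanisms do not interact in a node's total expected degree. When only one mechanism affects degrees, each of the others is learned exactly as well as if the rest of them were absent. Forecast gains then add, and each mechanism keeps its own threshold for recovery and detection. In particular, mutual information is additive under Kronecker products of degree-balanced sparse block models. A synthesis of separately fitted agents, each allowing for an unspecified background, attains the log score of the Bayes forecaster that knows the full model. The results hold for all kernels bounded above and below, at every signal strength, and need no symmetry, convexity or formula for the mutual information.
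\smallskip

\noindent\textbf{Keywords:} dynamic networks; Bayesian predictive synthesis; logarithmic pooling; mutual information; detection thresholds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The edges of a network usually reflect several mechanisms at once. Nodes belong to communities \citep{hll}, occupy positions in a latent space \citep{hrh}, and differ in how many ties they attract \citep{cl}. A forecaster can put all of these into one hybrid model, or can fit one model per mechanism and combine the results. \citet{prp} develop the second approach for dynamic networks. They treat each fitted mechanism as an agent and pool the agents' edge forecasts on the logit scale with time-varying weights. Their weights are coefficients of a projection onto the agents, and they caution that the leading mechanism can change when the pool changes. Their guarantees compare the synthesis with other combinations of the same agents. The hybrid model that the synthesis replaces is not among the comparators.

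Three questions remain. What is lost by fitting the mechanisms separately? Is a sum of logits the right way to combine agents that are uncertain about their latent states? And does a mechanism have a contribution of its own, one that stays the same when other mechanisms are added? There are reasons to expect discouraging answers. Independent causes normally become dependent once a common effect is observed: an edge explained by geometry is weaker evidence of a shared community. A strong mechanism might mask a weak one, and two undetectable mechanisms might be detectable together. In a sparse network these effects cannot be dismissed by a consistency argument, because the uncertainty about each node persists as the network grows.

We prove that none of these effects occurs at leading order, provided that the mechanisms do not compete to explain the degrees. The simplest case concerns block models. Let $W$ and $V$ be positive symmetric connectivity matrices, each with all row means equal to one under its block proportions. Let $I_n(W)$ be the mutual information between the labels and a graph with edge probabilities $dW/n$. Then, for every $d$,
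\begin{equation}
\label{eq:kron}
I_n(W\otimes V)=I_n(W)+I_n(V)+o(n).
\end{equation}
All three graphs have the same mean degree. One set of edges thus carries as much information about each of two mechanisms as it would carry about either mechanism alone.

The reason begins with the likelihood. An edge contributes a product of one factor per mechanism, so only the non-edges couple the mechanisms. Their coupling is of order $n$ in the log-likelihood and cannot be discarded: it is what stops two agents from fitting the same structure. We show that, as edges are revealed, it creates posterior dependence at a rate controlled by the dependence already present. There is none at the start, and a continuation argument shows that none appears, even at a discontinuous phase transition.

Predictive synthesis descends from the agent opinion theory of \citet{gs} and \citet{wc} and was made dynamic by \citet{mw}. It integrates a synthesis density against the product of the agents' distributions, and the general theory leaves that density to the modeler. Multiplicative pooling has a classical justification when agents hold conditionally independent private data \citep{bordley,gz}. That justification is unavailable here, since every agent sees the same graph. For networks, \citet{pr} derive minimax rates for combination weights. They note that a mechanism fitted to the whole graph need not recover its own component, and they define their target relative to the pool for that reason. Networks formed by multiplying independent latent factors were proposed by \citet{kl} and \citet{vc}.

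The closest mathematical results concern Gaussian noise. \citet{bkr} show that a spiked Wigner matrix with independent, identically distributed, centered latent entries has the mutual information per rank of the rank-one model, under regularity hypotheses on the prior. They reduce a finite-dimensional variational formula \citep{lm} to its rank-one version. \citet{chl} show that several independent spikes in a Gaussian tensor of order at least three are undetectable when each is below its own threshold. For sparse graphs, \citet{ckpz} prove a variational formula under a convexity condition that excludes assortative communities, and \citet{mss} relate recovery, detection and mutual information for a single planted model. We know of no earlier result that separates superposed mechanisms in a sparse graph at all signal strengths. Our proofs use no variational formula. They borrow the pinning lemma \citep{montanari,ckpz}, the derivative formula for Poisson channels \citep{gsv,aw}, channel universality \citep{dam}, and the derivation of self-averaging from concentration of the log-likelihood \citep{bp}. One step is analogous to the invariance of entropy under spatial coupling, proved under convexity by \citet{gmu}.

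We establish four results. First, the posterior factorizes across mechanisms exactly when the total expected degree is additive in their latent states. Second, when only one mechanism affects degrees, information and forecast gains are additive and thresholds are unchanged by superposition. Third, a synthesis of separately fitted agents is asymptotically Bayes optimal, and the optimal edge forecast is a sum of centered logits. Fourth, factorization, additivity and the optimality of the joint forecast persist when the degree diverges and the weights are at the critical scale.

\section{Dynamic networks and superposed mechanisms}
\label{sec:model}

We observe undirected snapshots $A=(A_1,\dots,A_T)$ on $n$ nodes. There are mechanisms $j=0,1,\dots,J$. Mechanism $j$ gives node $i$ a latent state $X^j_i$ with law $\pi_j$ on a standard Borel space, and all these states are independent. Write $X^j=(X^j_i)_{i\le n}$, $Z_i=(X^0_i,\dots,X^J_i)$, $Z=(Z_i)_{i\le n}$ and $\pi=\bigotimes_j\pi_j$. A state may be a whole trajectory, so labels and positions can drift in time in any manner.

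At time $t$, mechanism $j$ has a symmetric surface $u^j_t(x,x')$ and a weight $\theta_{tj}$. Its \emph{kernel} is
\[
W^j_t(x,x')=\frac{\exp\{\theta_{tj}u^j_t(x,x')\}}{\iint\exp\{\theta_{tj}u^j_t\}\,d\pi_j\,d\pi_j}.
\]
For a dyad $e=\{i,k\}$ put $W^j_{t,e}=W^j_t(X^j_i,X^j_k)$. Given $Z$, the entries $A_{t,e}$ are independent Bernoulli variables whose probabilities satisfy
\begin{equation}
\label{eq:model}
\logit P_{t,e}=\log\rho_t+\sum_{j=0}^J\log W^j_{t,e},\qquad \rho_t=d_t/n .
\end{equation}
This is the sparse-offset model of \citet{prp}, with latent surfaces in place of fitted ones. For $S\subseteq\{0,\dots,J\}$, let $A^S$ be the network obtained by keeping only the terms $j\in S$ in \eqref{eq:model}, let $\Prob^S$ be its law, and let $Z^S=(X^j)_{j\in S}$. Every $A^S$ has limiting mean degree $d_t$ at time $t$, and $A^\varnothing$ is a sequence of Erd\H{o}s--R\'enyi graphs.

Put $\overline W^j_t(x)=\int W^j_t(x,x')\,\pi_j(dx')$. A node in state $z=(x^0,\dots,x^J)$ has limiting total expected degree
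\begin{equation}
\label{eq:degree}
D(z)=\sum_{t=1}^T d_t\prod_{j=0}^J\overline W^j_t(x^j).
\end{equation}
Mechanism $j$ is \emph{neutral} if $\overline W^j_t=1$ almost everywhere for every $t$. A neutral mechanism affects whom a node meets, but not how many.

\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{Community.} Uniform labels with $u(x,x')=\1\{x=x'\}$ are neutral at every weight. Any positive block matrix, with any block proportions, becomes neutral after a symmetric rescaling of its rows and columns \citep{sinkhorn}.
\item \textbf{Geometry.} Uniform positions on a sphere with $u(x,x')=x^\top x'$, or with any bounded function of distance, are neutral at every weight.
\item \textbf{Degree.} Bounded propensities with $u(x,x')=x+x'$ give the Chung--Lu kernel, which is not neutral. We reserve the index $0$ for a mechanism that may affect degrees. Its kernel is otherwise arbitrary and may be identically one.
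\end{itemize}

\section{Predictive synthesis of separately fitted agents}
\label{sec:bps}

Agent $j$ knows its own state law $\pi_j$ and its own surfaces $u^j_t$. It does not know any weight, the density, or the number and form of the other mechanisms. It fits the model
\begin{equation}
\label{eq:agent}
\logit P_{t,ik}=-\log n+\vartheta_t\,u^j_t(X^j_i,X^j_k)+B_t(\xi_i,\xi_k),\qquad t\le T .
\end{equation}
The last term is a nuisance background. The labels $\xi_i$ are independent, uniform on $\{1,\dots,\ell\}$ and independent of $X^j$, and the $B_t$ are symmetric matrices. The agent uses any fixed prior that charges every $\ell\ge1$ and, given $\ell$, every nonempty open set of values of $(\vartheta_t,B_t)_{t\le T}$. It reports only its posterior law $Q_j$ for $X^j$. The agents exchange nothing.

For $\beta=(\alpha,\theta_0,\dots,\theta_J)$, let $p_\beta(\cdot\mid x^0,\dots,x^J)$ be the law of a snapshot with independent entries and logits $-\log n+\alpha+\sum_j\theta_ju^j_{T+1}(x^j_i,x^j_k)$. Let $\Pi$ be a fixed law with full support on $\R^{J+2}$. The synthesis forecast is
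\begin{equation}
\label{eq:bps}
q(A_{T+1}\mid A)=\iint p_\beta(A_{T+1}\mid x^0,\dots,x^J)\,\Pi(d\beta)\prod_{j=0}^JQ_j(dx^j).
\end{equation}
It has the form used by \citet{mw}, with an affine-logit synthesis density. Our benchmark is the Bayes forecast $\Prob_{A_{T+1}\mid A}$, computed under \eqref{eq:model} with all kernels, densities and past and future weights known. No forecast based on $A$ has a better expected log score.

\section{Theory}
\label{sec:theory}

Two quantities organize the results. The first is the posterior dependence between mechanisms,
\begin{equation}
\label{eq:C}
\C_n=\E\,\KL\Big(\Prob_{Z\mid A}\,\Big\|\,\bigotimes_j\Prob_{X^j\mid A}\Big)=I(Z;A)-\sum_jI(X^j;A),
\end{equation}
where $I$ is mutual information. The second is the forecast gain
\[
\K(S)=\KL(\Prob^S\,\|\,\Prob^\varnothing)=\sum_{t=1}^T\E\log\frac{\Prob^S(A^S_t\mid A^S_{1:t-1})}{\Prob^\varnothing(A^S_t)},
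\]
the cumulative log-score advantage of the Bayes forecast over the base rate. The network has order $n$ edges, and both quantities are $O(n)$. An error of $o(n)$ is therefore a vanishing error per edge. All proofs are in the Supplement.

\begin{assumption}[Bounded surfaces]
\label{ass:bounded}
The surfaces $u^j_t$ are bounded and measurable. They, the laws $\pi_j$, the weights, the degrees $d_t>0$, and $T$ and $J$ are fixed as $n\to\infty$.
\end{assumption}

\begin{assumption}[One degree mechanism]
\label{ass:neutral}
Mechanisms $1,\dots,J$ are neutral.
\end{assumption}

\subsection{Factorization of the posterior}

Call $D$ \emph{additive} if $D(z)=\sum_jD_j(x^j)$ almost everywhere for some functions $D_j$.

\begin{theorem}[Factorization criterion]
\label{thm:factor}
Let Assumption~\ref{ass:bounded} hold.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item \textbf{(Factorization.)} If $D$ is additive, then $\C_n=o(n)$.
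\item \textbf{(Converse.)} If $D$ is not additive, let $\nu(dz)\propto e^{-D(z)}\pi(dz)$ have marginals $\nu_j$. Then
\[
\liminf_{n\to\infty}\frac{\C_n}{n}\ \ge\ \Big(\int e^{-D}d\pi\Big)\,\KL\Big(\nu\,\Big\|\,\bigotimes_j\nu_j\Big)\ >\ 0 .
\]
\end{enumerate}
\end{theorem}

The criterion involves only the row means of the kernels. Assumption~\ref{ass:neutral} implies it. For $T=1$ it holds exactly when at most one mechanism is not neutral. For $T>1$ it also allows different mechanisms to drive the degrees in different snapshots.

\begin{remark}[Aliased mechanisms]
No separation between mechanisms is assumed. Two of them may have the same kernel and the same weights, in which case the posterior cannot tell which is which. That ambiguity costs a bounded number of nats and is compatible with part (a).
\end{remark}

\subsection{Additivity of information, forecast gains, and thresholds}

Factorization says that revealing the other mechanisms' states does not help. It leaves open whether their presence in the network matters. Define the stand-alone gains
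\[
G_0=\K(\{0\}),\qquad G_j=\K(\{0,j\})-\K(\{0\})\quad(j\ge1).
\]
The definition of $G_j$ involves no mechanism besides $0$ and $j$.

\begin{theorem}[Superposition]
\label{thm:super}
Let Assumptions~\ref{ass:bounded} and \ref{ass:neutral} hold, and let $0\in S\subseteq\{0,\dots,J\}$.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item \textbf{(Hidden, revealed, or absent.)} For every $j\in S$,
\[
I(X^j;A^S)=I(X^j;A^S\mid Z^{S\setminus j})+o(n)=I(X^j;A^{\{0,j\}})+o(n).
\]
\item \textbf{(Additivity.)} We have $I(Z^S;A^S)=\sum_{j\in S}I(X^j;A^{\{0,j\}})+o(n)$ and
\[
\K(S)=\sum_{j\in S}G_j+o(n).
\]
\end{enumerate}
\end{theorem}

Equation \eqref{eq:kron} is the case $T=1$, $W^0\equiv1$. Subtracting part (b) at two consecutive horizons shows that the gain at each forecast step is additive too. Mechanisms can therefore be ranked at time $t$ by their increments of $G_j/n$. Up to $o(1)$, these increments do not change when another neutral mechanism is added to the network or removed from it.

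For the next result, multiply every $d_t$ by $\kappa>0$ and write $G_j(\kappa)$ for the resulting gain. Put
\[
\kappa_j=\sup\{\kappa>0:G_j(\kappa)=o(n)\},\qquad \sup\varnothing=0 .
\]

\begin{corollary}[Each mechanism has its own threshold]
\label{cor:threshold}
Let Assumptions~\ref{ass:bounded} and \ref{ass:neutral} hold, let $j\ge1$, and let $S\supseteq\{0,j\}$.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item \textbf{(No synergy.)} If $\kappa<\kappa_j$, then $\KL(\Prob^S\|\Prob^{S\setminus j})=o(n)$, and $\E[W^j_{t,e}\mid A^S,Z^{S\setminus j}]\to1$ in $L^2$ for every $t\le T$. The mechanism cannot be weakly recovered even when all other states are revealed.
\item \textbf{(No masking.)} If $\kappa>\kappa_j$, there is a subsequence, not depending on $S$, along which $\sum_t\Var(\E[W^j_{t,e}\mid A^S])$ is bounded away from zero and $\Prob^{S\setminus j}$ can be tested against $\Prob^S$ with both error probabilities exponentially small in $n$.
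\end{enumerate}
\end{corollary}

\subsection{Optimality of the synthesis}

\begin{theorem}[Separate fitting and logit pooling are Bayes optimal]
\label{thm:bps}
Let Assumption~\ref{ass:bounded} hold through time $T+1$, and let $D$ in \eqref{eq:degree} be additive.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item \textbf{(Posterior.)} $\mathcal R_n:=\E\,\KL(\Prob_{Z\mid A}\|\bigotimes_jQ_j)=o(n)$.
\item \textbf{(Forecast.)} $\E\,\KL\{\Prob_{A_{T+1}\mid A}\,\|\,q(\cdot\mid A)\}=o(n)$.
\item \textbf{(Edge probabilities.)} Choose integers $m_n=o(n)$ with $(1+\mathcal R_n)/m_n\to0$, draw $M$ uniformly from $\{0,\dots,m_n-1\}$, and reveal the states of the first $M$ nodes. Let agent $j$ see only its own coordinate of these states and report
\[
\widehat P^j_e=\rho\,\E_{Q_j}[W^j_{T+1,e}\mid X^j_1,\dots,X^j_M],\qquad\rho=\rho_{T+1}.
\]
For a dyad $e$ between unrevealed nodes, the Bayes probability $P^\star_e=\Prob(A_{T+1,e}=1\mid A,Z_1,\dots,Z_M)$ satisfies
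\begin{equation}
\label{eq:pool}
\logit P^\star_e=\log\rho+\sum_{j=0}^J\big(\logit\widehat P^j_e-\log\rho\big)+o_{L^2}(1).
\end{equation}
\end{enumerate}
If $D$ is not additive, then (a) fails for every choice of agents.
\end{theorem}

The right side of \eqref{eq:pool} is the centered-logit pool of \citet{prp}. Its coefficients equal one because each agent's report already includes that agent's weight at time $T+1$. The model \eqref{eq:model} makes logits additive given the latent states. The theorem says that they stay additive after each agent has averaged over its own posterior, although that posterior does not concentrate.

\begin{remark}[The revealed nodes]
Parts (a) and (b) use no revealed states and no knowledge of the weights. In part (c), a vanishing fraction of labeled nodes settles global ambiguities, such as which of two identically distributed mechanisms is which. An edge-by-edge forecast, unlike a joint one, pays for such an ambiguity on every dyad.
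\end{remark}

\subsection{Diverging degree}

When the mean degree $n\rho_n$ diverges, the information per node stays bounded for weights of order $(n\rho_n)^{-1/2}$. This is the scale on which recovery thresholds lie. Replace \eqref{eq:model} by
\begin{equation}
\label{eq:local}
\logit P_{t,ik}=\log\rho_n+(n\rho_n)^{-1/2}\sum_{j=0}^J\theta_{tj}\,u^j_t(X^j_i,X^j_k),
\end{equation}
and define $A^S$, $\C_n$ and $\K$ as before.

\begin{theorem}[Superposition at the critical scale]
\label{thm:dense}
In \eqref{eq:local}, let $\rho_n\to0$ and $n\rho_n\to\infty$, with everything else fixed. Suppose that the surfaces are bounded and have mean zero, and that $\int u^j_t(x,x')\pi_j(dx')=0$ for $j\ge1$. Then $\C_n=o(n)$, and for every $S$ and every $j\in S$,
\[
I(X^j;A^S)=I(X^j;A^{\{j\}})+o(n),\qquad \K(S)=\sum_{j\in S}\K(\{j\})+o(n).
\]
Theorem~\ref{thm:bps}(a) and (b) also hold if, in \eqref{eq:agent} and in $p_\beta$, the offset $-\log n$ is replaced by $\log\rho_n$ and the other terms are multiplied by $(n\rho_n)^{-1/2}$.
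\end{theorem}

\section{Examples}
\label{sec:examples}

\paragraph{Communities under a hidden geometry.}
Take $T=1$, $W^0\equiv1$, and a community mechanism with equal blocks and weight $\theta$. \citet[Theorem~1.1]{mss} prove that, for this mechanism alone, $I/n\to\frac d2\E[W\log W]$ when $d$ is below the weak recovery threshold $d_*$, and that $\liminf I/n$ is strictly smaller when $d>d_*$. By \eqref{eq:Gj} below, $\kappa_jd=d_*$. Now superpose any number of neutral mechanisms, of any strength. By Corollary~\ref{cor:threshold}, the threshold for the communities is still $d_*$. For two blocks it is given by $d_*\tanh^2(\theta/2)=1$ \citep{mns15,massoulie,mns18}. The conclusion applies equally with many blocks, where $d_*$ can lie below the Kesten--Stigum bound.

\paragraph{Two mechanisms that both affect degrees.}
Combine a nonconstant Chung--Lu kernel with a block kernel whose blocks have different mean degrees. For $T=1$, the function $D$ is a product of two nonconstant factors and is not additive. Every product of agents' posteriors is then at divergence of order $n$ from the true posterior. The dependence is visible at isolated nodes, where either a low propensity or a sparse block could explain the lack of edges.

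\paragraph{An agent without a background.}
The term $B_t$ in \eqref{eq:agent} cannot simply be dropped. Take $T=1$ and two mechanisms with uniform $\pm1$ states and kernels $1+\lambda_jxx'$, where $0<\lambda_1<\lambda_2<1$. Let agent 1 use the exact posterior $Q_1$ of the model containing only mechanism 1, with log-likelihood $L(x)$. Then $Q_1(X^1)\le\exp\{L(X^1)-L(X^2)\}$, and
\[
\E\{L(X^2)-L(X^1)\}=\operatorname{artanh}(\lambda_1)\,\E\sum_{i<k}A_{ik}(X^2_iX^2_k-X^1_iX^1_k)
=\tfrac{nd}{2}(\lambda_2-\lambda_1)\operatorname{artanh}\lambda_1+O(1).
\]
Since $H(X^1\mid A)\le n\log2$, the divergence $\E\,\KL(\Prob_{X^1\mid A}\|Q_1)$ is of order $n$ once $d$ is large. The agent prefers the stronger mechanism's labels to its own. So the factors in Theorem~\ref{thm:factor} are not the naive single-mechanism posteriors, and the theorem cannot be proved by neglecting the coupling through the non-edges.

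\section{Discussion and limitations}
\label{sec:discussion}

For independent mechanisms that add on the logit scale, whether they can be fitted separately is decided by the degrees. If they do not interact in the total expected degree, a joint fit has no leading-order advantage over a synthesis. If one mechanism carries all the degree variation, every other mechanism also has a forecast gain and a threshold of its own. Two design rules follow: assign degree heterogeneity to one mechanism, and let each agent allow for structure that it does not model.

The results are information-theoretic. We give no efficient algorithm for the agents' posteriors, and the compactness argument behind Theorem~\ref{thm:factor} gives no rate. Below a threshold we prove that recovery and exponentially accurate detection are impossible; we do not prove contiguity. The latent states must be independent across mechanisms, so communities that are themselves geographic should be treated as a single mechanism. Finally, $T$ and $J$ are fixed, the kernels are bounded, and the dyads are conditionally independent. Heavy-tailed degrees and triadic closure are outside the theory.

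\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\part*{Supplementary Material}

Section~\ref{s:reduce} reduces the problem to Poisson edges and finitely many states. Section~\ref{s:reg} proves two regularity properties of the posterior. Sections~\ref{s:factor} and \ref{s:super} contain the two main arguments and prove Theorems~\ref{thm:factor} and \ref{thm:super}. Sections~\ref{s:threshold}--\ref{s:dense} prove the remaining results.

\paragraph{Notation.}
Put $\varphi(x)=x\log x$ and $\Phi(x)=x\log x-x+1$. Entropy is $H$, and $\|\cdot\|$ is the Euclidean norm. Constants $0<c<C<\infty$ may change from line to line and never depend on $n$. We often split the mechanisms into two groups, $Z=(X,Y)$, and write
\[
U_t=d_t\prod_jW^j_t=W_tV_t ,
\]
where $W_t$ is the product of the kernels in the first group and $V_t$ is $d_t$ times the product of those in the second. These kernels take values in $[c,C]$. Since $X$ and $Y$ are independent, any data $O$ satisfy
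\begin{equation}
\label{eq:three}
I(X;Y\mid O)=I(X;O\mid Y)-I(X;O)=I(Z;O\mid X)+I(Z;O\mid Y)-I(Z;O).
\end{equation}

\section{Reduction to a finite Poisson model}
\label{s:reduce}

\begin{lemma}[Replacing observations]
\label{lem:swap}
Let $O=(O_a)$ and $O'=(O'_a)$ be finite families of observations, all conditionally independent given $Z$, and let $Z^\circ$ be a function of $Z$.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item With $\Hc_a=\sigma(Z^\circ,O'_{<a},O_{>a})$,
\[
I(Z;O'\mid Z^\circ)-I(Z;O\mid Z^\circ)=\sum_a\{I(Z;O'_a\mid\Hc_a)-I(Z;O_a\mid\Hc_a)\}.
\]
\item Let $U=U(Z)\in[c,C]$. Suppose that, given $Z$, the variable $O_a$ is independent of a sigma-field $\Hc$ and is either Bernoulli with mean $U/n+O(n^{-2})$ or Poisson with mean $U/n$. Then, uniformly in $\Hc$,
\[
I(Z;O_a\mid\Hc)=n^{-1}\E\{\varphi(U)-\varphi(\E[U\mid\Hc])\}+O(n^{-2}\log n).
\]
\end{enumerate}
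\end{lemma}

\begin{proof}
For (a), replace the observations one at a time and use the chain rule. For (b), a Bernoulli observation with mean $p$ and $\hat p=\E[p\mid\Hc]$ has information
\[
n^{-1}\E\{\varphi(np)-\varphi(n\hat p)\}+\E\{\varphi(1-p)-\varphi(1-\hat p)\}.
\]
The second term is $O(\E(p-\hat p)^2)=O(n^{-2})$, and $\varphi$ is Lipschitz on compact subsets of $(0,\infty)$. For a Poisson observation, apply this to $\1\{O_a\ge1\}$. The conditional entropy of $O_a$ given that indicator is $O(n^{-2}\log n)$.
\end{proof}

Represent $X_i$ and $Y_i$ as functions of independent uniform variables on $[0,1]$. This changes none of the informations in \eqref{eq:three}. Average $W_t$ and $V_t$ over the cells of an $\ell\times\ell$ grid. The averaged kernels converge in $L^1$ as $\ell\to\infty$. Averaging preserves their bounds, their symmetry and neutrality. It also preserves additivity of $D$ in $(x,y)$, because the new $D$ is the conditional expectation of the old one given the two cells.

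Call the following the \emph{finite Poisson model}: $X_i$ and $Y_i$ are uniform on $[\ell]=\{1,\dots,\ell\}$, and the data $N$ are conditionally independent Poisson counts $N_{t,e}$ with means $U_{t,e}/n$. By Lemma~\ref{lem:swap}, passing to this model changes each $I(Z;A\mid Z^\circ)$, with $Z^\circ$ trivial or equal to $X$ or $Y$, by at most $n\{\epsilon_\ell+o(1)\}$, where $\epsilon_\ell\to0$. The same holds for the model without $W$. A linear relation among these informations with error $o(n)$ therefore needs to be proved only for the finite Poisson model with fixed $\ell$.

\section{Pinning and self-averaging}
\label{s:reg}

We use the derivative formula for Poisson channels \citep{gsv,aw}. Let $\zeta$ take finitely many values. Given $\zeta$, consider finitely many independent Poisson processes with rates $\lambda_a(\zeta)\ge0$. Observe process $a$ for a duration $s_a\ge0$, and let $\G$ be the resulting sigma-field. Then $I(\zeta;\G)$ is continuously differentiable in the durations, and
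\begin{equation}
\label{eq:deriv}
\frac{\partial}{\partial s_a}I(\zeta;\G)=\E\{\varphi(\lambda_a)-\varphi(\E[\lambda_a\mid\G])\}.
\end{equation}
The prior of $\zeta$ is arbitrary, so the formula also applies conditionally on other information. One may replace $\varphi$ by $\Phi$.

The following setting covers both main arguments. The hidden states $\zeta_i$ are uniform on a finite set $\mathcal Z$, the observed labels $g_i$ are uniform on a finite set $\Gamma$, and all are independent. For each $t$ and $e=\{i,k\}$, edges arrive in an auxiliary time $s\ge0$ at rate
\[
K_t(g_i,g_k)\,U_t(\zeta_i,\zeta_k)/n ,
\]
where $K_t$ and $U_t$ are symmetric, $0\le K_t\le C$ and $c\le U_t\le C$. Each node also has an independent Poisson clock of rate $\eta\in(0,1]$. When it rings, $\zeta_i$ is revealed, or \emph{pinned}. Let $\F_s$ be generated by $g$ and everything observed up to time $s$, and let $m_i(s)$ be the law of $\zeta_i$ given $\F_s$. Pinning node $i$ amounts to observing processes with rates $\eta\1\{\zeta_i=z\}$, $z\in\mathcal Z$. Their total contribution to \eqref{eq:deriv} is $\eta H(\zeta_i\mid\G)$.

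For $\gamma\in\Gamma$ and $f\in(0,\infty)^{\mathcal Z}$, put
\[
\Psi_s(\gamma,f)=\frac1n\sum_{i:\,g_i=\gamma}\Phi(\langle m_i(s),f\rangle),\qquad\psi_s(\gamma,f)=\E\Psi_s(\gamma,f).
\]
By Jensen's inequality $\psi_s$ is nondecreasing in $s$. It is bounded uniformly in $s$ and $n$.

\begin{lemma}[Regularity]
\label{lem:reg}
For fixed $\eta$, $\gamma$ and $f$, and uniformly over the kernels $K_t$,
\begin{align}
&\int_0^2\frac1{n^2}\sum_{i\ne k}\E\big\|\Prob_{\zeta_i,\zeta_k\mid\F_s}-m_i(s)\otimes m_k(s)\big\|_1\,ds\to0,\label{eq:pin}\\
&\int_0^2\E|\Psi_s(\gamma,f)-\psi_s(\gamma,f)|\,ds\to0.\label{eq:self}
\end{align}
\end{lemma}

\begin{proof}
Apply \eqref{eq:deriv} to $I(\zeta_i;\F_s)=I(\zeta;\F_s)-I(\zeta;\F_s\mid\zeta_i)$. The edge processes contribute nonnegative terms to its derivative, and the pins contribute $\eta\sum_kI(\zeta_i;\zeta_k\mid\F_s)$. Hence
\[
\int_0^2\sum_kI(\zeta_i;\zeta_k\mid\F_s)\,ds\le\eta^{-1}\log|\mathcal Z| .
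\]
Pinsker's inequality and Cauchy--Schwarz give \eqref{eq:pin}.

For \eqref{eq:self}, fix $s\le2$ and $h\in(0,1]$, and suppress $(\gamma,f)$. Give each node with $g_i=\gamma$ an extra Poisson process of rate $f(\zeta_i)$, observed for a duration $h$, with count $M_i$. Let $L$ be the log-likelihood ratio of $(M_i)$ under its law given $\F_s$, against independent Poisson variables of mean $h$. Let $m^r_i$ be the law of $\zeta_i$ given $\F_s$ and the extra processes up to duration $r$.

The divergence of a Poisson law of mean $hx$ from one of mean $h$ is $h\Phi(x)$. Thus $\E[L\mid\F_s]$ equals $h\sum_{i:g_i=\gamma}\E[\Phi(f(\zeta_i))\mid\F_s]$ minus the information between $\zeta$ and $(M_i)$ under the posterior. Formula \eqref{eq:deriv} and Jensen's inequality give
\begin{equation}
\label{eq:Llower}
\E[L\mid\F_s]=\int_0^h\sum_{i:\,g_i=\gamma}\E[\Phi(\langle m^r_i,f\rangle)\mid\F_s]\,dr\ \ge\ nh\,\Psi_s .
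\end{equation}
Put $h'=h\|f\|_\infty/\eta$. The extra processes can be simulated from the pins during $(s,s+h']$: keep each ring at node $i$ with probability $f(\zeta_i)/\|f\|_\infty$, and rescale time. The equality in \eqref{eq:Llower} and Jensen's inequality therefore give $\E L\le nh\,\psi_{s+h'}$. Consequently
\[
\Psi_s-\psi_s\le\psi_{s+h'}-\psi_s+\frac{\E[L\mid\F_s]-\E L}{nh}.
\]
The left side has mean zero, so
\begin{equation}
\label{eq:onesided}
\E|\Psi_s-\psi_s|\le2(\psi_{s+h'}-\psi_s)+\frac{2\sqrt{\Var L}}{nh}.
\end{equation}

We claim that $\Var L\le Cn$. We have $L=\log\Xi_1-\log\Xi_0$, where
\[
\Xi_0=\sum_{z\in\mathcal Z^n}\1\{z_i=\zeta_i\text{ for all pinned }i\}\prod_{t,\,i<k}U_t(z_i,z_k)^{N_{t,ik}(s)}e^{-sK_t(g_i,g_k)U_t(z_i,z_k)/n}
\]
and $\Xi_1$ has the additional factors $f(z_i)^{M_i}e^{-h(f(z_i)-1)}$ for $g_i=\gamma$. Generate all counts by thinning Poisson candidate points whose rates do not depend on $(\zeta,g)$. The independent inputs are one variable per $(t,e)$, holding its candidates and their thinning marks, and one variable per node, holding $\zeta_i$, $g_i$, its clock and its marked extra candidates.

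Resampling the input of $(t,e)$ changes each logarithm by at most $C$ times the number of its old and new candidates. This number has second moment $O(1/n)$. For node $i$, let $k_i$ count the candidate edges at $i$ and its old and new extra candidates. Deleting coordinate $i$ and all factors involving it changes each logarithm by at most $C(1+k_i)$, and what remains does not depend on the input of node $i$. Since $\E k_i^2\le C$, the Efron--Stein inequality proves the claim.

As $\psi$ is monotone and bounded, the integral of \eqref{eq:onesided} over $[0,2]$ is at most $Ch'+C/(h\sqrt n)$. Take $h=n^{-1/4}$.
\end{proof}

\section{Factorization of the posterior (Theorem~\ref{thm:factor})}
\label{s:factor}

We first record an inequality for a single dyad. Let $U=WV$, with $W$ a function of $X$ and $V$ a function of $Y$. For a sigma-field $\Hc$, let hats denote conditional expectation given $\Hc$, and put $W^Y=\E[W\mid\Hc,Y]$ and $V^X=\E[V\mid\Hc,X]$. Then
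\begin{equation}
\label{eq:logsum}
\E\Big[U\log\frac{\widehat U}{W^Y\widehat V}\Big]\le0,\qquad
\E\Big[U\log\frac{\widehat U}{\widehat WV^X}\Big]\le0,\qquad
\E\Big[U\log\frac{\widehat W\widehat V}{\widehat U}\Big]\le\E[\widehat W\widehat V-U].
\end{equation}
Each follows from $\log x\le x-1$. For the first, conditioning on $(\Hc,Y)$ and then on $\Hc$ gives $\E[U\widehat U/(W^Y\widehat V)]=\E[V\widehat U/\widehat V]=\E U$. The second is symmetric, and the third needs only conditioning on $\Hc$.

\begin{proposition}
\label{prop:factor}
If $D(x,y)=D_1(x)+D_2(y)$, then $I(X;Y\mid A)=o(n)$.
\end{proposition}

\begin{proof}
By Section~\ref{s:reduce} we may work in the finite Poisson model. Use the setting of Section~\ref{s:reg} with $\zeta=Z$, trivial $\Gamma$ and $K_t=1$. Fix $\eta$ and put
\[
\Delta(s)=\frac1nI(X;Y\mid\F_s),\qquad\iota(s)=\frac1n\sum_iI(Y_i;X\mid\F_s).
\]
Then $\Delta(0)=0$, and $|\Delta'|\le C$ by \eqref{eq:three} and \eqref{eq:deriv}. Let $a_i$ and $b_i$ be the marginals of $m_i$ for $X_i$ and $Y_i$. Define the mean posterior cross-covariance
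\[
R(s)=\frac1n\sum_i\{m_i(s)-a_i(s)\otimes b_i(s)\}.
\]
Below, $\epsilon_n(s)$ denotes nonnegative errors whose integrals over the relevant range of $s$ tend to zero.

\emph{Step 1: the growth of $\Delta$ is quadratic in $R$.}
Differentiate the last expression in \eqref{eq:three} using \eqref{eq:deriv}. With $\Hc=\F_s$, the edge process $(t,e)$ contributes to $n\Delta'(s)$ the amount
\[
\frac1n\E\big[\varphi(U)-\varphi(WV^X)-\varphi(W^YV)+\varphi(\widehat U)\big]
=\frac1n\E\Big[U\log\frac{\widehat U}{W^YV^X}\Big]\le\frac1n\E[\widehat W\widehat V-U].
\]
The inequality is the sum of the three parts of \eqref{eq:logsum}. The pins at node $i$ contribute
\[
\eta\{H(Y_i\mid\F_s,X)+H(X_i\mid\F_s,Y)-H(X_i,Y_i\mid\F_s)\}\le-\eta\,I(Y_i;X\mid\F_s),
\]
because $H(X_i,Y_i\mid\F_s)\ge H(Y_i\mid\F_s)+H(X_i\mid\F_s,Y)$.

Write $U_t[\mu,\mu']=\sum_{z,z'}U_t(z,z')\mu(z)\mu'(z')$. By \eqref{eq:pin}, we may replace $\widehat W_{t,ik}\widehat V_{t,ik}$ by $U_t[a_i\otimes b_i,a_k\otimes b_k]$ at a total cost $\epsilon_n(s)$ in $\Delta'(s)$. The vector $n^{-1}\sum_im_i$ is the conditional expectation of the empirical law of the $Z_i$, so its expected distance from $\pi$ is at most $n^{-1/2}$. We may therefore replace $n^{-1}\sum_ia_i\otimes b_i$ by $\pi-R$. This yields
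\[
\Delta'(s)\le\frac12\sum_t\E\{U_t[\pi-R,\pi-R]-U_t[\pi,\pi]\}-\eta\,\iota(s)+\epsilon_n(s).
\]
The term linear in $R$ is $-\sum_tU_t[R,\pi]=-\sum_{x,y}R(x,y)D(x,y)$. It vanishes, since $R$ has zero row and column sums and $D$ is additive. Thus, for a constant $C_0$,
\begin{equation}
\label{eq:growth}
\Delta'(s)\le C_0\,\E\|R(s)\|^2-\eta\,\iota(s)+\epsilon_n(s).
\end{equation}

\emph{Step 2: $R$ is controlled by $\Delta$ and $\iota$.}
Fix $h\in(0,1/2]$ and $s\le2-h$. For $0\le r\le h$, let $\G_r$ be generated by $\F_s$, the ring times in $(s,s+r]$, and only the $X$-coordinates revealed at those times. Let $m^r_i,a^r_i,b^r_i$ be the posterior marginals given $\G_r$. The law of total covariance gives $R(s)=R_1+R_2$, where
\[
R_1=\frac1n\sum_i\E[m^r_i-a^r_i\otimes b^r_i\mid\F_s],\qquad
R_2=\frac1n\sum_i\E[(a^r_i-a_i)\otimes(b^r_i-b_i)\mid\F_s].
\]
By the inequalities of Jensen and Pinsker, $\E\|R_1\|^2\le2n^{-1}\sum_iI(X_i;Y\mid\G_r)$. By \eqref{eq:three} and \eqref{eq:deriv},
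\[
\frac{d}{dr}I(X;Y\mid\G_r)=-\eta\sum_iI(X_i;Y\mid\G_r).
\]
Since $I(X;Y\mid\G_r)$ is nonnegative and starts at $n\Delta(s)$,
\begin{equation}
\label{eq:R1}
\frac1h\int_0^h\E\|R_1\|^2\,dr\le\frac{2\Delta(s)}{\eta h}.
\end{equation}

By Cauchy--Schwarz, $\|R_2\|^2\le\Sigma_X\Sigma_Y$, where
\[
\Sigma_X=\frac1n\sum_i\E[\|a^r_i-a_i\|^2\mid\F_s],\qquad
\Sigma_Y=\frac1n\sum_i\E[\|b^r_i-b_i\|^2\mid\F_s]\le1 .
\]
The new information in $\G_r$ is a function of $X$ and independent clocks. Pinsker's inequality and data processing therefore give $\E\Sigma_Y\le2\iota(s)$. To bound $\Sigma_X$, put
\[
\Lambda_s=\frac4n\sum_i\sum_{x\in[\ell]}\Phi\big(1+a_i(s)(x)\big),\qquad\lambda(s)=\E\Lambda_s .
\]
The function $\lambda$ is nondecreasing and bounded uniformly in $n$. Since $\G_r\subseteq\F_{s+h}$ and $\Phi''\ge1/2$ on $[1,2]$,
\[
\Sigma_X\le\frac1n\sum_i\E[\|a_i(s+h)-a_i(s)\|^2\mid\F_s]\le\E[\Lambda_{s+h}\mid\F_s]-\Lambda_s .
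\]
Using $0\le\Sigma_Y\le1$, we obtain
\[
\E\|R_2\|^2\le2\{\lambda(s+h)-\lambda(s)\}\,\iota(s)+\E|\Lambda_{s+h}-\lambda(s+h)|+\E|\Lambda_s-\lambda(s)| .
\]
The last two terms are of the form $\epsilon_n(s)$, by \eqref{eq:self} with $f(x',y')=1+\1\{x'=x\}$. Now use $\|R\|^2\le2\|R_1\|^2+2\|R_2\|^2$, average over $r\in[0,h]$, and insert \eqref{eq:R1} in \eqref{eq:growth}:
\begin{equation}
\label{eq:key}
\Delta'(s)\le\frac{4C_0}{\eta h}\,\Delta(s)+\Big[4C_0\{\lambda(s+h)-\lambda(s)\}-\eta\Big]\iota(s)+\epsilon_n(s).
\end{equation}

\emph{Step 3: continuation.}
Restore the index $n$. By the theorems of Arzel\`a--Ascoli and Helly, every subsequence has a further subsequence along which $\Delta_n\to\Delta_\infty$ uniformly and $\lambda_n\to\lambda_\infty$ pointwise on $[0,2]$. Let $s_*$ be the largest $s\le1$ such that $\Delta_\infty=0$ on $[0,s]$, and suppose that $s_*<1$.

The monotone function $\lambda_\infty$ may jump at $s_*$, but it has a right limit there. Choose $h\le1/2$ such that
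\[
4C_0\{\lambda_\infty(s_*+2h)-\lambda_\infty(s_*+)\}<\eta .
\]
Fix $\delta\in(0,h)$. For $s\in[s_*+\delta,s_*+h]$ we have $\lambda_n(s+h)-\lambda_n(s)\le\lambda_n(s_*+2h)-\lambda_n(s_*+\delta)$. So the bracket in \eqref{eq:key} is negative on this whole interval for large $n$. Gr\"onwall's inequality, followed by $n\to\infty$, gives
\[
\Delta_\infty(s)\le e^{4C_0/\eta}\,\Delta_\infty(s_*+\delta),\qquad s\in[s_*+\delta,s_*+h].
\]
Let $\delta\downarrow0$. By continuity, $\Delta_\infty=0$ on $[s_*,s_*+h]$, contradicting the choice of $s_*$. Hence $\Delta_n(1)\to0$.

Finally, removing the pins changes each of the three informations on the right of \eqref{eq:three} by at most $\eta n\log|\mathcal Z|$, and the counts $N$ at time $1$ are sufficient for the edge processes. Thus $\limsup n^{-1}I(X;Y\mid N)\le3\eta\log|\mathcal Z|$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
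(a) The chain rule gives
\[
\C_n=\sum_{j\ge1}I(X^j;X^0,\dots,X^{j-1}\mid A)\le\sum_{j\ge1}I\big(X^j;(X^{j'})_{j'\ne j}\mid A\big).
\]
Each term is $o(n)$ by Proposition~\ref{prop:factor}.

(b) Let $\mathcal I$ be the set of nodes isolated in every snapshot. On the event $i\in\mathcal I$, the law of $Z_i$ given $A$ and all other nodes' states is
\[
\nu^{(i)}(dz)\propto\pi(dz)\exp\Big\{-\sum_t\sum_{k\ne i}\log\big(1+U_t(z,Z_k)/n\big)\Big\}.
\]
The double sum is bounded and converges to $D(z)$ in $L^2$, uniformly in $z$. Hence $\E\,\KL(\nu^{(i)}\|\nu)\to0$.

Let $\mu$ be the law of $(Z_i)_{i\in\mathcal I}$ given $A$, and let $\mu_j$ be its marginal for mechanism $j$. The chain rule and convexity give
\[
\E\,\KL(\mu\|\nu^{\otimes\mathcal I})\le\sum_i\E\big[\1\{i\in\mathcal I\}\KL(\nu^{(i)}\|\nu)\big]=o(n).
\]
By data processing, also $\E\,\KL(\mu_j\|\nu_j^{\otimes\mathcal I})=o(n)$. Let $r$ be the logarithm of the density of $\nu$ with respect to $\bigotimes_j\nu_j$, a bounded function. Then
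\[
\C_n\ge\E\,\KL\Big(\mu\Big\|\bigotimes_j\mu_j\Big)
=\E\,\KL(\mu\|\nu^{\otimes\mathcal I})-\sum_j\E\,\KL(\mu_j\|\nu_j^{\otimes\mathcal I})+\E\sum_{i\in\mathcal I}r(Z_i).
\]
Since $\Prob(i\in\mathcal I\mid Z_i=z)\to e^{-D(z)}$, the last term is $n\int re^{-D}d\pi+o(n)$, which is the stated bound. The bound is positive because $\nu$ is a product measure only when $D$ is additive.
\end{proof}

\section{Superposition (Theorem~\ref{thm:super})}
\label{s:super}

The second main step removes a neutral mechanism whose states are observed. We lift it to a kernel on a group, in the way that a regular graph is covered by a Cayley graph \citep{gross}. The lifted kernel can then be averaged in two ways without changing the information.

\begin{proposition}
\label{prop:remove}
Suppose that every $W_t$ is neutral, and let $A^V$ be the network with kernels $V_t$ in place of $W_tV_t$. Then $I(Y;A\mid X)=I(Y;A^V)+o(n)$.
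\end{proposition}

\begin{proof}
Work in the finite Poisson model. Use the setting of Section~\ref{s:reg} with $\zeta=Y$, with $V_t$ in the role of $U_t$, and with $\Gamma$ the group of permutations of $[\ell]$. For label kernels $K=(K_t)$, let $i_n(K)=n^{-1}I(Y;N\mid g)$, where $N$ holds the edge counts at time $1$.

\emph{Step 1: averaging over a symmetry.}
Let $\Omega$ be a subgroup of $\Gamma$ such that $K_t(\gamma\omega,\gamma'\omega)=K_t(\gamma,\gamma')$ for all $\omega\in\Omega$ and all $t,\gamma,\gamma'$. Put
\[
K^\Omega_t(\gamma,\gamma')=\frac1{|\Omega|}\sum_{\omega\in\Omega}K_t(\gamma\omega,\gamma').
\]
This kernel is symmetric and has the same invariance. We claim that
\begin{equation}
\label{eq:average}
i_n(K)-i_n(K^\Omega)\to0 .
\end{equation}
Put $E_t=K_t-K^\Omega_t$. For each $\gamma'$, the sum of $E_t(\cdot,\gamma')$ over every coset $\gamma\Omega$ is zero. For $w\in[0,1]$, let $F(s,w)=n^{-1}I(Y;\F_s\mid g)$ in the model with label kernels $K^\Omega_t+wE_t$ and pinning rate $\eta$.

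Given $g$, the process $(t,e)$ is equivalent to one of rate $V_{t,e}/n$ observed for the duration $s(K^\Omega_t+wE_t)(g_i,g_k)$. By \eqref{eq:deriv},
\[
\partial_wF(s,w)=\frac s{n^2}\sum_t\sum_{i<k}\E\Big[E_t(g_i,g_k)\big\{\Phi(V_{t,ik})-\Phi(\E[V_{t,ik}\mid\F_s])\big\}\Big].
\]
The terms with $\Phi(V_{t,ik})$ vanish, since $g$ is independent of $Y$ and $E_t(g_i,g_k)$ has mean zero. By \eqref{eq:pin}, we may replace $\E[V_{t,ik}\mid\F_s]$ by $\langle m_i,V_tm_k\rangle$. Therefore
\begin{equation}
\label{eq:dw}
\partial_wF(s,w)=-\frac s{2n}\sum_t\sum_k\E\sum_{\gamma\in\Gamma}E_t(\gamma,g_k)\,\Psi_s(\gamma,V_tm_k)+\epsilon_n(s,w),
\end{equation}
where $\sup_w\int_0^2|\epsilon_n(s,w)|\,ds\to0$.

The vectors $V_tm_k$ lie in the cube $[c,C]^{\mathcal Z}$, on which $\Psi_s(\gamma,\cdot)$ is Lipschitz with a deterministic constant. Applying \eqref{eq:self} on a finite net shows that
\[
\int_0^2\E\sup_{f\in[c,C]^{\mathcal Z}}|\Psi_s(\gamma,f)-\psi_s(\gamma,f)|\,ds\to0
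\]
uniformly in $w$. So we may replace $\Psi_s$ in \eqref{eq:dw} by the deterministic function $\psi_s$.

Replacing every $g_i$ by $g_i\omega$, for one $\omega\in\Omega$, preserves the joint law of all variables and leaves the posterior unchanged. Hence $\psi_s(\cdot,f)$ is constant on cosets, and the sum over $\gamma$ in \eqref{eq:dw} becomes zero. It follows that $\int_0^2|F(s,1)-F(s,0)|\,ds\to0$.

For $s\in[1,1+\eta]$, the pins and the edges arriving after time $1$ carry information at most $C\eta n$, with $C$ independent of $\eta$. Thus $F(s,1)$ and $F(s,0)$ are within $C\eta$ of $i_n(K)$ and $i_n(K^\Omega)$. Average over this interval, let $n\to\infty$, and then let $\eta\downarrow0$. This proves \eqref{eq:average}.

\emph{Step 2: a common lift.}
By neutrality, $W_t/\ell$ is a symmetric doubly stochastic matrix. Birkhoff's theorem gives a probability $p_t$ on $\Gamma$ with
\[
W_t(x,x')=\ell\;p_t\{\tau:\tau(x)=x'\}.
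\]
As $W_t$ is symmetric, we may assume $p_t(\tau)=p_t(\tau^{-1})$. Define $K_t(\gamma,\gamma')=\ell!\,p_t(\gamma'\gamma^{-1})$. This kernel is symmetric, and it has the invariance of Step~1 for every subgroup.

For $\Omega=\Gamma$ we get $K^\Omega_t\equiv1$, which is the model without $W$. For $\Omega$ the stabilizer of the point $1$,
\[
K^\Omega_t(\gamma,\gamma')=\ell\sum_{\omega\in\Omega}p_t(\gamma'\omega^{-1}\gamma^{-1})=\ell\;p_t\{\tau:\tau(\gamma(1))=\gamma'(1)\}=W_t(\gamma(1),\gamma'(1)).
\]
This is the model with $W$ present and the uniform states $X_i=g_i(1)$ observed. By \eqref{eq:average}, both models have information $n\,i_n(K)+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Write $\approx$ for equality up to $o(n)$. Under Assumption~\ref{ass:neutral}, the total degree in $A^S$ depends only on $x^0$. So Theorem~\ref{thm:factor}(a) applies to $A^S$, and Proposition~\ref{prop:factor} applies to every split of $S$. By \eqref{eq:three}, this gives the first equality in (a). Data processing in \eqref{eq:C} gives, for $S'\subseteq S$,
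\begin{equation}
\label{eq:sub}
I(Z^{S'};A^S)\approx\sum_{j\in S'}I(X^j;A^S).
\end{equation}
If $0\in S'$, the product of the kernels in $S\setminus S'$ is neutral. Propositions~\ref{prop:factor} and \ref{prop:remove} then give
\begin{equation}
\label{eq:drop}
I(Z^{S'};A^S)\approx I(Z^{S'};A^S\mid Z^{S\setminus S'})\approx I(Z^{S'};A^{S'}).
\end{equation}
With $S'=\{0\}$, this shows that $I(X^0;A^S)\approx I(X^0;A^{\{0\}})$ for every $S\ni0$. Next take $S'=\{0,j\}$, expand both ends of \eqref{eq:drop} by \eqref{eq:sub}, and cancel the terms for $X^0$. The result is $I(X^j;A^S)\approx I(X^j;A^{\{0,j\}})$. This proves (a), and \eqref{eq:sub} with $S'=S$ gives the first claim of (b).

The kernels are independent and have mean one, so
\[
\E\,\KL(\Prob_{A^S\mid Z}\|\Prob^\varnothing)=\frac n2\sum_td_t\,\E\Phi\Big(\prod_{j\in S}W^j_{t,e}\Big)+O(1)=\frac n2\sum_{j\in S}\sum_td_t\,\E\varphi(W^j_{t,e})+O(1).
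\]
The gain $\K(S)$ is this quantity minus $I(Z^S;A^S)$. Hence
\[
\K(S)\approx\sum_{j\in S}\Big\{\frac n2\sum_td_t\,\E\varphi(W^j_{t,e})-I(X^j;A^{\{0,j\}})\Big\}.
\]
The cases $S=\{0\}$ and $S=\{0,j\}$ identify the $j$th summand as $G_j+o(n)$, which completes (b). We also record that, for $S\supseteq\{0,j\}$,
\begin{equation}
\label{eq:Gj}
G_j\approx\frac n2\sum_td_t\,\E\varphi(W^j_{t,e})-I(X^j;A^S)\approx\frac n2\sum_td_t\,\E\varphi(W^j_{t,e})-I(X^j;A^S\mid Z^{S\setminus j}).
\end{equation}
\end{proof}

\section{Thresholds (Corollary~\ref{cor:threshold})}
\label{s:threshold}

\begin{proof}
Write $A=A^S$, $X=X^j$ and $Y=Z^{S\setminus j}$, and include the factor $\kappa$ in $V_t$. We first prove three bounds on $G_j(\kappa)$.

The last expression in \eqref{eq:Gj} equals $\E\,\KL(\Prob^S_{A\mid Y}\|\Prob^{S\setminus j}_{A\mid Y})+O(1)$. By convexity,
\begin{equation}
\label{eq:g1}
0\le\KL(\Prob^S\|\Prob^{S\setminus j})\le G_j(\kappa)+o(n).
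\end{equation}

Next, order the entries of $A$, and let $\Hc$ be generated by those preceding $A_{t,e}$. Lemma~\ref{lem:swap}(b) and the second part of \eqref{eq:logsum} give
\[
n\,I(X;A_{t,e}\mid\Hc)=\E\Big[U\log\frac{WV^X}{\widehat U}\Big]+o(1)\ge\E[U\log W]-\E[U\log\widehat W]+o(1).
\]
Here $\E[U\log W]=\kappa d_t\E\varphi(W)$, and $\E[U\log\widehat W]\le C\,\E|\widehat W-1|\le C\,\E|\E[W\mid A]-1|$. Summing over entries and using \eqref{eq:Gj},
\begin{equation}
\label{eq:g2}
G_j(\kappa)\le Cn\sum_t\E\big|\E[W_{t,e}\mid A]-1\big|+o(n).
\end{equation}

Finally, fix $\epsilon>0$, and let $A'$ be a conditionally independent network with multiplier $\epsilon\kappa$. The pair $(A,A')$ has the same informations, up to $o(n)$, as one network with multiplier $(1+\epsilon)\kappa$. To see this, pass to Poisson counts by Lemma~\ref{lem:swap}; the sum of the two counts on a dyad is then sufficient. By conditional independence and Lemma~\ref{lem:swap}(b), with $W^Y_t=\E[W_{t,e}\mid A,Y]$,
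\[
I(X;A'\mid A,Y)\le\sum_{t,e}I(X;A'_{t,e}\mid A,Y)=\frac{\epsilon n}2\sum_t\E\big[V_{t,e}\{\varphi(W_{t,e})-\varphi(W^Y_t)\}\big]+o(n).
\]
Since $\E[V(W^Y-1)]=0$, we have $\E[V\varphi(W^Y)]=\E[V\Phi(W^Y)]\ge c\,\E(W^Y-1)^2$. Using \eqref{eq:Gj} at both multipliers, and $G_j(\kappa)\ge-o(n)$ from \eqref{eq:g1}, we obtain
\begin{equation}
\label{eq:g3}
G_j((1+\epsilon)\kappa)\ge c\,\epsilon n\sum_t\E\big(\E[W_{t,e}\mid A,Y]-1\big)^2-o(n).
\end{equation}

(a) If $\kappa<\kappa_j$, the left side of \eqref{eq:g3} is $o(n)$ for some $\epsilon>0$. So $\E[W_{t,e}\mid A,Y]\to1$ in $L^2$, and hence also $\E[W_{t,e}\mid A]\to1$. Now apply \eqref{eq:g2} and \eqref{eq:g1}.

(b) If $\kappa>\kappa_j$, then $G_j\ge cn$ along a subsequence, because $G_j\ge-o(n)$ and $G_j$ is not $o(n)$. The recovery claim follows from \eqref{eq:g2}.

For the test, let $L=\log(d\Prob^S/d\Prob^\varnothing)$ and $L'=\log(d\Prob^{S\setminus j}/d\Prob^\varnothing)$. Each changes by at most $C$ when one entry of $A$ is flipped. Under either model and given $Z$, the martingale that exposes the entries has bounded increments and total conditional variance $O(n)$. The conditional mean given $Z$ changes by at most $C$ when one $Z_i$ changes. By the inequalities of Freedman and McDiarmid, a deviation of $L$ or $L'$ from its mean by any fixed positive multiple of $n$ has exponentially small probability.

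Reject when $L>\K(S\setminus j)+G_j/2$. Under $\Prob^S$, Theorem~\ref{thm:super} gives $\E L=\K(S\setminus j)+G_j+o(n)$, so acceptance is exponentially unlikely. Under $\Prob^{S\setminus j}$, rejection requires $L'>\K(S\setminus j)+G_j/4$ or $L-L'>G_j/4$. The first event is exponentially unlikely by concentration. The second has probability at most $e^{-G_j/4}$ by Markov's inequality.
\end{proof}

\section{Optimality of the synthesis (Theorem~\ref{thm:bps})}
\label{s:bps}

\begin{proof}
(a) For any agents,
\begin{equation}
\label{eq:split}
\mathcal R_n=\C_n+\sum_j\E\,\KL(\Prob_{X^j\mid A}\|Q_j).
\end{equation}
With Theorem~\ref{thm:factor}(b), this proves the last sentence of the theorem. When $D$ is additive, $\C_n=o(n)$. The $j$th summand is at most the divergence of the true joint law of $(X^j,A)$ from its law under agent $j$'s model and prior.

Represent all other states of node $i$ by one uniform variable $v_i$. The true logit is then $-\log n+\theta_{tj}u^j_t(X^j_i,X^j_k)+b_t(v_i,v_k)$, with $b_t$ bounded and symmetric. Fix $\epsilon\in(0,1)$ and set $\xi_i=\lceil\ell v_i\rceil$. For large $\ell$, the grid averages of the $b_t$ are within $\epsilon/2$ of the $b_t$ in $L^2$. So there is an open set $\mathcal O$ of parameters, of prior mass $p_\epsilon>0$, on which the logits \eqref{eq:agent} are within $\epsilon$ of the true logits in $L^2$ and within $C$ of them uniformly. The constant $C$ does not depend on $\epsilon$.

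Two Bernoulli laws with means of order $1/n$ and bounded logit difference $x$ have divergence at most $Cx^2/n$. Each parameter in $\mathcal O$ therefore gives a law of $(X^j,A)$ at divergence at most $Cn\epsilon^2$. Restricting the agent's prior to $\mathcal O$ and using convexity,
\[
\E\,\KL(\Prob_{X^j\mid A}\|Q_j)\le\log(1/p_\epsilon)+Cn\epsilon^2 .
\]
Let $n\to\infty$ and then $\epsilon\downarrow0$.

(b) Compare the joint laws of $(Z,A_{T+1})$ given $A$ under the truth and under \eqref{eq:bps}. The chain rule and data processing bound the divergence in (b) by
\[
\mathcal R_n+\E\,\KL\Big\{\Prob_{A_{T+1}\mid Z}\,\Big\|\,\int p_\beta(\cdot\mid Z)\,\Pi(d\beta)\Big\}.
\]
The true conditional law is $p_{\beta^\circ}$ for a fixed $\beta^\circ$. Restricting $\Pi$ to an $\epsilon$-ball about $\beta^\circ$, as in (a), shows that the second term is $o(n)$.

(c) Conditioning $\bigotimes_jQ_j$ on $Z_1,\dots,Z_k$ gives the product of the laws $Q_j(\cdot\mid X^j_1,\dots,X^j_k)$. Let $r_k$ be the expected divergence of the true law of $Z_{k+1}$ given $(A,Z_1,\dots,Z_k)$ from its law under this product. The chain rule gives $\sum_{k=0}^{n-1}r_k=\mathcal R_n$, and the corresponding divergence for the pair $(Z_{k+1},Z_{k+2})$ is $r_k+r_{k+1}$. The true model and all agents' models are invariant under permutations of the nodes, so every unrevealed pair has this same expected divergence. Its average over $k=M$ is at most $2\mathcal R_n/m_n\to0$. Pinsker's inequality and boundedness give
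\[
\E\Big[\prod_jW^j_{T+1,e}\Bigm|A,Z_1,\dots,Z_M\Big]-\prod_j\frac{\widehat P^j_e}{\rho}\to0\quad\text{in }L^2 .
\]
The first term is $P^\star_e/\rho+O(1/n)$. Both terms lie in $[c,C]$, and $\logit p=\log p+O(1/n)$ for $p=O(1/n)$. Taking logarithms gives \eqref{eq:pool}.
\end{proof}

\section{Diverging degree (Theorem~\ref{thm:dense})}
\label{s:dense}

\begin{proof}
Fix $S$ and put $v_{t,e}=\sum_{j\in S}\theta_{tj}u^j_t(X^j_i,X^j_k)$. With $p_0=\rho_n/(1+\rho_n)$, the edge probability in $A^S$ is
\[
p_0+p_0(1-p_0)(n\rho_n)^{-1/2}\{v_{t,e}+o(1)\},
\]
uniformly in the states. A second-order expansion of the Bernoulli divergence gives, uniformly over sigma-fields $\Hc$ as in Lemma~\ref{lem:swap},
\begin{equation}
\label{eq:var}
I(Z;A^S_{t,e}\mid\Hc)=\frac1{2n}\{\E\Var(v_{t,e}\mid\Hc)+o(1)\}.
\end{equation}

Compare with model \eqref{eq:model} at a large constant degree $d$, with kernels $1+d^{-1/2}\theta_{tj}u^j_t$. It satisfies Assumptions~\ref{ass:bounded} and \ref{ass:neutral}, and the product of its kernels over $S$ is $1+d^{-1/2}v_{t,e}+O(1/d)$. By Lemma~\ref{lem:swap}(b), it obeys \eqref{eq:var} with error $O(d^{-1/2})+o(1)$ inside the braces. The dependence measure
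\[
I(Z^S;A^S)-\sum_{j\in S}\{I(Z^S;A^S)-I(Z^S;A^S\mid X^j)\}
\]
therefore differs between the two models by at most $n\{O(d^{-1/2})+o(1)\}$, by Lemma~\ref{lem:swap}(a). Apply Theorem~\ref{thm:factor}(a) and let $d\to\infty$. This shows that $\C_n=o(n)$ for $A^S$. In particular $I(X^j;A^S)=I(X^j;A^S\mid Z^{S\setminus j})+o(n)$.

If $\Hc$ contains $Z^{S\setminus j}$, the variance in \eqref{eq:var} is the same for $A^S$ and $A^{\{j\}}$. Lemma~\ref{lem:swap}(a) then gives $I(X^j;A^S\mid Z^{S\setminus j})=I(X^j;A^{\{j\}})+o(n)$. Also
\[
\E\,\KL(\Prob_{A^S\mid Z}\|\Prob^\varnothing)=\frac n4\sum_t\E v_{t,e}^2+o(n),
\]
which is additive over $j\in S$ because the surfaces are independent and centered. Subtracting $I(Z^S;A^S)$ proves the additivity of $\K$.

The proofs of Theorem~\ref{thm:bps}(a) and (b) now apply unchanged, since a logit difference $(n\rho_n)^{-1/2}x$ with $x$ bounded costs a divergence of at most $Cx^2/n$ per dyad.
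\end{proof}

\end{document}
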